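# Joint Verification for Many Models: Near-Maximal Agreement for Every Pair at Every Length

Claude

*Autonomous unpublished manuscript*

## Abstract

Sequence-level verification couples two autoregressive models so that, at every length, their samples disagree as rarely as total variation allows. With more models, existing couplings either serve one prescribed cost or lose a factor proportional to the sequence length. We show that the joint guarantee extends to any $K$ models at a polylogarithmic price. *Hierarchical Prefix Coupling (HPC)* draws one exact sample from each model. For every pair and every prefix length, its disagreement probability is within a factor $O(\log^5K)$ of the optimum for that pair and length, regardless of sequence length and vocabulary size. A capped variant comes close to this bound in polynomial time, using only next-token queries. We also prove that a factor $\frac14\log_2K$ is unavoidable, so tokenwise coupling becomes order-optimal for exponentially many models. By time reversal, the same bounds extend the maximal coupling theorem for Markov chains from two starting states to $K$.

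## 1 Introduction

Speculative decoding (Leviathan et al., 2023) rests on a coupling between a draft model and a target model. Their length-$t$ prefixes must differ with probability at least the total variation distance between the prefix distributions. The naive form of Hierarchical Speculative Decoding (HSD; Zhou et al., 2026) meets this bound for all $t$ at once, and it reads only the branches that it visits. It does so by balancing the excess mass of one model against the deficient mass of the other.

That balance is specific to two models. Yet we often work with a family of checkpoints, fine-tunes, prompts or temperatures. We would like one sample from each member, such that any sample is a good draft for any other and any two can be compared wherever they are truncated. Does the advantage of joint verification survive?

The obvious approaches fail. Running HSD along a spanning tree serves the tree edges, but the pairs that are close change with the prefix length. Sharing Gumbel noise over whole sequences serves the final length, but can separate prefixes whose distributions are identical. Sharing noise token by token loses a factor proportional to the length.

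Let $\Gamma(K)$ be the best factor achievable for all pairs and all lengths simultaneously (Definition 1). We know of no earlier proof that even $\Gamma(3)$ is finite. We prove

$$\tfrac14\log_2K\;\le\;\Gamma(K)\;\le\;162\,(1+\log_2K)^5 .$$

**This paper makes three contributions.**

- We construct a lossless coupling of $K$ arbitrary autoregressive models that is within a polylogarithmic factor of ideal for every pair at every length (Theorem 3).
- We give a left-to-right version that uses only accessible branches and remains exactly lossless (Theorem 4).
- We prove that a logarithmic loss is necessary (Theorem 5). We derive a tight limit for seeded decoding and a $K$-state maximal coupling theorem for Markov chains.

## 2 Related Work

**Two Models.** *(1) Maximal couplings.* Couplings that are optimal at all times go back to Griffeath (1975) and Goldstein (1979). Völlering (2016) and Ernst et al. (2019) study the version that delays the first disagreement. *(2) Joint verification.* Sun et al. (2025) introduce Blockwise Verification and a greedy variant, and Thomas et al. (2026) extend this work to several drafts of one target. Our Lemma 2 adapts the backward scan of Zhou et al. (2026). Lemma 3 uses the weights of Sun et al. in the reverse direction.

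**Many Models.** *(1) One length.* Any family of distributions can be coupled within a factor 2 of total variation for every pair (Kleinberg and Tardos, 2002; Angel and Spinka, 2019). *(2) One cost.* The closest result is by Li and Anantharam (2019), who obtain a constant factor for any fixed ultrametric cost. This covers any fixed weighting of prefix lengths, but the coupling depends on the weighting. We require one coupling for all weightings. *(3) Language models.* Shared tokenwise noise is used in drafter-invariant decoding (Daliri et al., 2025), draft-tree construction (Zeng and Zanette, 2026) and paired evaluation (Corvelo Benz et al., 2025). Zhang et al. (2026) couple outputs to reduce scoring costs.

**Techniques.** Exponential ball carving and the contraction of short edges come from tree embeddings (Bartal, 1996). Carving off the smaller side as distances grow is used in dynamic graph algorithms (Chechik and Zhang, 2020; Forster et al., 2021). Heavy paths are due to Sleator and Tarjan (1983). The new step is to turn such a changing hierarchy into an exact coupling.

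## 3 Revisiting Tokenwise Coupling

A model $P$ specifies a next-token distribution $P(\cdot\mid u)$ on a finite vocabulary for every string $u$ of length less than $n$. A *query* returns one such distribution. Write $P(u)$ for the probability of the prefix $u$, and let

$$D_t(P,Q)=\sum_{|u|=t}[P(u)-Q(u)]_+ .$$

This distance is nondecreasing in $t$. If $P$ and $Q$ have the same next-token distributions at positions $s+1,\dots,t$, then $D_t(P,Q)=D_s(P,Q)$.

Fix models $p_1,\dots,p_K$ with $K\ge2$. Put $d_t(i,j)=D_t(p_i,p_j)$ and $L=1+\log_2K$.

**Definition 1. Agreement Factor.** Jointly distributed sequences $X^k\sim p_k$ have agreement factor $f$ if

$$\Pr\big(X^i_{1:t}\ne X^j_{1:t}\big)\le f\,d_t(i,j)\qquad\text{for all } i,j,t.$$

$\Gamma(K)$ is the infimum of the factors achievable for every family of $K$ models, over all lengths and vocabularies.

This guarantee controls the usual decoding metric. Suppose $X^i_{1:\gamma}$ is used as a draft for $X^j$. The expected number of rejected tokens is at most $f\sum_{t\le\gamma}d_t(i,j)$, which is $f$ times the ideal value, for every draft length $\gamma$.

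**Tokenwise factor.** Shared Gumbel noise makes two one-token samples differ with probability at most twice their total variation distance (Daliri et al., 2025, Theorem 3). Apply it with fresh noise at each position. Let $w$ follow $p_i$ before position $s$ and $p_j$ at position $s$. The probability of a first disagreement at $s$ is at most

$$2D_s(p_i,w)\le2\big(d_s(i,j)+d_{s-1}(i,j)\big).$$

Summing over $s$ shows that tokenwise coupling has agreement factor $4n$.

## 4 Theoretical Foundations of Hierarchical Prefix Coupling

HPC approximates each model at successively finer scales and corrects its sample from one scale to the next. Nearby models share their coarse corrections, so only the rare fine corrections separate them. This section develops the corrections and the approximations.

### 4.1 Recovery from an Accepted Prefix

**Lemma 1. Recovery.** Let $Z$ be a random string with length between $s$ and $n$, and let $a(u)$ be the probability that $u$ is a prefix of $Z$. Suppose that $a(u)=Q(u)$ for $|u|=s$ and $a(u)\le Q(u)$ for $|u|>s$. Extend $Z$ to length $n$ by drawing each further token from

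$$P_{\rm res}(x\mid u)=\frac{Q(ux)-a(ux)}{Q(u)-\sum_{x'}a(ux')}.\tag{1}$$

The resulting sequence has law $Q$. (See Appendix A.1.)

A model that leaves a group must keep the prefix it shared with that group. This prefix may be correlated with tokens that the model has yet to verify, because backward scans look ahead. The next lemma allows any such dependence.

**Lemma 2. Extension of a Committed Prefix.** Let $B\sim P$. Let $A_{1:s}$ have the length-$s$ law of $Q$, with arbitrary dependence on $B$. Using fresh randomness, $A_{1:s}$ can be extended to $A\sim Q$ so that, for all $t\ge s$,

$$\Pr(A_{1:t}\ne B_{1:t})\le\Pr(A_{1:s}\ne B_{1:s})+D_t(P,Q).$$

(See Appendix A.2.)

The earlier disagreement has coefficient 1, so repeated extensions add their errors. Lookahead can also be avoided, at a logarithmic cost. Define the *capped mass* by

$$a(\emptyset)=1,\qquad a(ux)=\min\{a(u)P(x\mid u),\,Q(ux)\}.\tag{2}$$

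For target $P$ and draft $Q$, the ratio $a(u)/Q(u)$ is the weight of Blockwise Verification. It also equals the capped ratio of HSD, truncated at 1.

**Lemma 3. Capped Transfer.** Read $B\sim P$ from left to right. After copying $u$, copy the next token $x$ with probability $a(ux)/(a(u)P(x\mid u))$. From the first failure onward, draw tokens from (1) instead. The output $A$ has law $Q$, and

$$\Pr(A_{1:t}\ne B_{1:t})\le\delta\ln(e/\delta),\qquad\delta=D_t(P,Q).$$

(See Appendix A.3.)

### 4.2 Leaders within One Scale

At a given scale, each model imitates a nearby *leader*. Distances grow with $t$, so leaders must occasionally be replaced. Close models should replace them at exactly the same positions.

**Theorem 1. Leader Tables.** Let $\rho_1\le\dots\le\rho_n$ be pseudometrics on $[K]$, and let $R>0$. In expected polynomial time one can draw a table $c:[K]\times[n]\to[K]$ with these properties.

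1. Always, $\rho_t(k,c(k,t))\le3R$.
2. For each $k$, the positions split into at most $L$ intervals on which $c(k,\cdot)$ is constant.
3. The probability that $c(i,s)\ne c(j,s)$ for some $s\le t$ is at most $2L^2\rho_t(i,j)/R$. It is zero if $\rho_t(i,j)\le R/K$.

(See Appendix A.4.)

**Definition 2. Hybrid Model.** Given a table $c$, the hybrid of model $k$ is

$$v_k(\cdot\mid u)=p_{c(k,|u|+1)}(\cdot\mid u).$$

**Lemma 4. Hybrid Error.** If the intervals in property 2 end at $s_1<\dots<s_r=n$, then

$$D_n(v_k,p_k)\le2\sum_{b=1}^r d_{s_b}\big(k,c(k,s_b)\big).$$

In particular, $D_n(v_k,p_k)\le6LR$ if $d_t\le\rho_t$ for all $t$. (See Appendix A.5.)

### 4.3 A Hierarchy of Scales

Suppose that $d_t\le\rho_t$ for all $t$. For $\ell=1,\dots,m$, draw an independent table $c_\ell$ at scale $R_\ell=2^{-\ell}$. At level 0, let every leader be model 1. Write $v_{k,\ell}$ for the hybrids. Lemma 4 and the triangle inequality give

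$$D_n(v_{k,\ell-1},v_{k,\ell})\le18LR_\ell.\tag{3}$$

For $\ell=1$ this is trivial, since the right side exceeds 1.

Write $i\sim_{\ell,t}j$ if $i$ and $j$ have the same leaders at all levels up to $\ell$ and all positions up to $t$.

**Theorem 2. Hierarchy of Corrections.** Suppose that, conditionally on the tables, random sequences $V^{k,\ell}$ satisfy:

- **Sharing.** If $i\sim_{\ell,t}j$, then $V^{i,\ell}_{1:t}=V^{j,\ell}_{1:t}$.
- **Rare correction.** $\Pr(V^{k,\ell}\ne V^{k,\ell-1})\le\kappa R_\ell$ for all $k$ and all $\ell\ge1$.

Then, averaging over the tables,

$$\Pr\big(V^{i,m}_{1:t}\ne V^{j,m}_{1:t}\big)\le9\kappa L^3\rho_t(i,j).$$

(See Appendix A.6.) This bound does not depend on the number of levels.

## 5 Hierarchical Prefix Coupling

We build the sequences of Theorem 2 in two ways. The naive construction uses full joint distributions and gives a purely multiplicative guarantee. The capped construction uses only accessible branches. Both start with one common sample $V^{k,0}\sim p_1$.

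### 5.1 Naive Hierarchical Prefix Coupling

Take $\rho_t=d_t$. Choose $m\ge1$ so that $3R_m$ is smaller than every positive $d_t(i,j)$.

At level $\ell$, the equivalence classes of $\sim_{\ell,t}$ for $t=0,\dots,n$ form a rooted tree. Join each internal node to one child with the most members. This splits the tree into *heavy paths*, each ending at depth $n$.

**Algorithm 1 (one level of naive HPC).** Assign the empty string to the root. Process the heavy paths from the root downward, as follows.

1. Choose a model $g$ in the last class of the path.
2. Let $A_{1:s}$ be the prefix assigned to the node from which the path hangs. For the root path, take $s=0$.
3. Extend it by Lemma 2, with $B=V^{g,\ell-1}$ and $Q=v_{g,\ell}$.
4. Assign $A_{1:t}$ to the node of the path at depth $t$.

Finally, let $V^{k,\ell}$ be the sequence assigned to the leaf containing $k$.

**Theorem 3. Simultaneous Agreement.** The sequences $X^k=V^{k,m}$ have laws $p_k$ and satisfy

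$$\Pr\big(X^i_{1:t}\ne X^j_{1:t}\big)\le162\,L^5\,d_t(i,j)\qquad\text{for all }i,j,t.$$

The proof is in Appendix B.

### 5.2 Hierarchical Prefix Coupling with Capped Transfer

The naive construction needs exact distances and the joint law of $(A_{1:s},B)$. We replace the distances by estimates and replace Lemma 2 by Lemma 3. Fix an accuracy $\beta\in(0,1/2]$.

**Algorithm 2 (capped HPC).**

1. For each $i<j$, draw $N=\lceil\ln(nK^2/\beta)/(2\beta^2)\rceil$ sequences $Y\sim p_i$. Let $\hat d_t(i,j)$ be the average of $[1-p_j(Y_{1:t})/p_i(Y_{1:t})]_+$.
2. Let $\rho_t$ be the shortest-path metric with edge lengths $2\beta+\max_{s\le t}\hat d_s(i,j)$.
3. Draw tables for $m=\lceil\log_2(2/\beta)\rceil$ levels. Draw fresh uniform variables for each level and position, shared by all models.
4. For $\ell=1,\dots,m$, obtain $V^{k,\ell}$ from $V^{k,\ell-1}$ by Lemma 3, with $P=v_{k,\ell-1}$, $Q=v_{k,\ell}$ and the shared variables. Output $X^k=V^{k,m}$.

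**Theorem 4. Agreement from Accessible Branches.** Each $X^k$ has law exactly $p_k$. For all $i,j,t$,

$$\Pr\big(X^i_{1:t}\ne X^j_{1:t}\big)\le162\,L^4(m+1)\big(d_t(i,j)+3\beta\big)+\beta .$$

The proof is in Appendix C. Estimation errors can reduce agreement, but they never bias a sample.

### 5.3 Computational Efficiency

Steps 1–3 use $O(K^2Nn)$ queries and expected time polynomial in $K$, $n$, $1/\beta$ and the vocabulary size, counting real operations. The distance estimates can be reused across draws.

Each level of step 4 needs two queries per token. A sample therefore costs $(2m+1)n=O(n\log(1/\beta))$ queries. It is generated from left to right, without computing the samples of the other models.

## 6 Limits and Consequences

### 6.1 A Logarithmic Loss Is Necessary

Let $K=2^n$. Let $b(z)$ be the $n$ binary digits of $z$, least significant first, and let $\bar b(z)$ be their complement. Start from the uniform distribution $p_0$. Obtain $p_{z+1}$ from $p_z$ by moving mass $1/K$ from $\bar b(z)$ to $b(z)$.

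Over $K$ steps, every string loses mass once and gains it once. Hence every $p_z$ is a distribution and $p_K=p_0$. For $n=2$, the probabilities multiplied by 4 are:

| Model | 00 | 10 | 01 | 11 |
|---|---|---|---|---|
| $p_0$ | 1 | 1 | 1 | 1 |
| $p_1$ | 2 | 1 | 1 | 0 |
| $p_2$ | 2 | 2 | 0 | 0 |
| $p_3$ | 2 | 1 | 1 | 0 |

Models $p_0$ and $p_2$ must share their first token, although their second tokens have very different laws. For general $n$, this conflict recurs at every position.

**Theorem 5. Lower Bound.** Every coupling of this family has agreement factor at least $(n+1)/4$. Consequently, $\Gamma(K)\ge\frac14\log_2K$ for all $K\ge2$. (See Appendix D.1.)

### 6.2 Seeded Decoding

A *seeded sampler* maps a model and a shared random seed to an exact sample of that model. Drafter-invariant decoding is of this form. Applying such a sampler to the family above gives a coupling, so Theorem 5 and Section 3 imply the following.

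**Corollary 1.** Every seeded sampler for binary sequences of length $n$ has agreement factor at least $(n+1)/4$ on some pair of models, even with unlimited computation. Tokenwise Gumbel sampling is optimal among seeded samplers up to a factor 16.

HPC avoids this limit by using its knowledge of the family.

### 6.3 Markov Chains

Griffeath's theorem couples two copies of a chain so that their coalescence probability is optimal at every time. We obtain a version for $K$ copies.

**Corollary 2.** Let $T$ be a transition matrix on a finite set, and let $x_1,\dots,x_K$ be starting states. The $K$ chains can be coupled so that, for all $i,j,t$,

$$\Pr\big(Z^i_s\ne Z^j_s\text{ for some }s\ge t\big)\le162\,L^5\,\big\|T^t(x_i,\cdot)-T^t(x_j,\cdot)\big\|_{\rm TV}.$$

No factor below $\frac14\log_2K$ works for all chains. (See Appendix D.2.) As in the two-state theorem, the coupling need not be Markovian.

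## 7 Conclusion

The advantage of joint verification extends from two models to $K$ at a price of $(\log K)^{\Theta(1)}$, and no constant price is possible. We have not determined the exponent, which lies between 1 and 5. The polynomial-time version also incurs an additive error that the existence theorem avoids. Our bounds are asymptotic, and we make no claim of wall-clock acceleration.

## References

- O. Angel and Y. Spinka. Pairwise optimal coupling of multiple random variables. arXiv:1903.00632, 2019.
- Y. Bartal. Probabilistic approximation of metric spaces and its algorithmic applications. FOCS, 1996.
- S. Chechik and T. Zhang. Dynamic low-stretch spanning trees in subpolynomial time. SODA, 2020.
- N. Corvelo Benz et al. Evaluation of large language models via coupled token generation. arXiv:2502.01754, 2025.
- M. Daliri, C. Musco and A. T. Suresh. Coupling without communication and drafter-invariant speculative decoding. arXiv:2408.07978, 2025.
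- P. Ernst, W. Kendall, G. Roberts and J. Rosenthal. MEXIT: Maximal un-coupling times for stochastic processes. *Stochastic Processes and their Applications*, 2019.
- S. Forster, G. Goranci and M. Henzinger. Dynamic maintenance of low-stretch probabilistic tree embeddings with applications. SODA, 2021.
- S. Goldstein. Maximal coupling. *Z. Wahrscheinlichkeitstheorie verw. Gebiete*, 1979.
- D. Griffeath. A maximal coupling for Markov chains. *Z. Wahrscheinlichkeitstheorie verw. Gebiete*, 1975.
- J. Kleinberg and É. Tardos. Approximation algorithms for classification problems with pairwise relationships. *Journal of the ACM*, 2002.
- Y. Leviathan, M. Kalman and Y. Matias. Fast inference from transformers via speculative decoding. ICML, 2023.
- C. T. Li and V. Anantharam. Pairwise multi-marginal optimal transport and embedding for earth mover's distance. arXiv:1908.01388, 2019.
- D. Sleator and R. Tarjan. A data structure for dynamic trees. *Journal of Computer and System Sciences*, 1983.
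- Z. Sun et al. Block verification accelerates speculative decoding. ICLR, 2025.
- R. Thomas, D. Hidary and A. Pal. Greedy multi-path block verification for faster decoding in speculative sampling. arXiv:2602.16961, 2026.
- F. Völlering. On maximal agreement couplings. arXiv:1608.01511, 2016.
- G. Zeng and A. Zanette. Speculative decoding is less speculative than you think. arXiv:2611.27891, 2026.
- H. Zhang et al. Scoring what matters: Exact feedback reduction for language model comparison. arXiv:2611.31931, 2026.
- Y. Zhou et al. Overcoming joint intractability with lossless hierarchical speculative decoding. arXiv:2601.05724, 2026.

## Appendix

### A Theoretical Foundations

#### A.1 Proof of Lemma 1

Let $\tau=|Z|$, and let $A$ be the output. By assumption, $\Pr(A_{1:s}=u)=Q(u)$. Suppose the same holds at some length $t$ with $s\le t<n$.

The event $\{A_{1:t}=u,\ \tau>t\}$ has probability $\sum_xa(ux)$. Therefore the probability of $\{A_{1:t}=u,\ \tau\le t\}$ is exactly the denominator of (1). In particular, a zero denominator is almost surely never used. Adding the copied and resampled contributions gives

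$$\Pr(A_{1:t+1}=ux)=a(ux)+\big(Q(ux)-a(ux)\big)=Q(ux).\qquad\square$$

#### A.2 Proof of Lemma 2

Let $G=\{A_{1:s}=B_{1:s}\}$. For $|u|\ge s$, define

$$\tilde P(u)=\Pr(G,\ B_{1:|u|}=u),\qquad \mu(u)=\min\{\tilde P(u),Q(u)\},\qquad \mu^+(u)=\sum_x\mu(ux),$$

with $\mu^+(u)=0$ when $|u|=n$. Both $\tilde P$ and $Q$ are additive over the children of a prefix, so $\mu^+\le\mu\le\tilde P$. Thus

$$h(u)=\frac{\mu(u)-\mu^+(u)}{\tilde P(u)-\mu^+(u)}$$

lies in $[0,1]$, with the convention $0/0=1$. At length $s$ we have $\tilde P(u)\le\Pr(A_{1:s}=u)=Q(u)$, so $h(u)=1$.

On $G$, scan $t=n,n-1,\dots,s$, stopping with probability $h(B_{1:t})$ using a fresh coin. Let $\tau$ be the stopping position and put $Z=B_{1:\tau}$. Off $G$, put $Z=A_{1:s}$. Backward induction on $t$ gives

$$\Pr(G,\ B_{1:t}=u,\ \tau\ge t)=\mu^+(u)+h(u)\big(\tilde P(u)-\mu^+(u)\big)=\mu(u).$$

The prefix probabilities of $Z$ therefore equal $Q$ at length $s$, and equal $\mu\le Q$ at greater lengths. Lemma 1 extends $Z$ to $A\sim Q$. Since $\tilde P\le P$,

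$$\Pr(A_{1:t}=B_{1:t})\ge\sum_{|u|=t}\mu(u)=\Pr(G)-\sum_{|u|=t}[\tilde P(u)-Q(u)]_+\ge\Pr(G)-D_t(P,Q).\qquad\square$$

#### A.3 Proof of Lemma 3

Each decision uses only the tokens read so far and a fresh coin. By induction, $u$ is copied with probability $a(u)\le Q(u)$. Lemma 1 with $s=0$ gives $A\sim Q$.

For $P(u)>0$, unrolling (2) gives $a(u)=P(u)\min_vQ(v)/P(v)$. The minimum is over all prefixes $v$ of $u$, including the empty one. Hence

$$\Pr(A_{1:t}\ne B_{1:t})\le1-\sum_{|u|=t}a(u)=\int_0^1P(E_\alpha)\,d\alpha,$$

where $E_\alpha$ is the set of length-$t$ strings with a prefix $v$ such that $P(v)>0$ and $Q(v)\le(1-\alpha)P(v)$.

Partitioning $E_\alpha$ by the shortest such prefix shows that $Q(E_\alpha)\le(1-\alpha)P(E_\alpha)$. Thus $P(E_\alpha)\le\min\{1,\delta/\alpha\}$. The integral of this bound is $\delta\ln(e/\delta)$, read as zero when $\delta=0$. $\square$

#### A.4 Proof of Theorem 1

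**Contraction.** Give the edge $ij$ length $\rho_t(i,j)$ if this exceeds $R/K$, and length zero otherwise. Let $\sigma_t$ be the resulting shortest-path pseudometric. It is nondecreasing in $t$. A simple path has fewer than $K$ edges, so

$$\sigma_t\le\rho_t\le\sigma_t+R.$$

**Leaders.** We maintain a partition into clusters, starting with the single cluster $[K]$. A cluster receives a permanent leader at birth. Let $C$ be its set of members at that time. Among all pairs $(c,t^*)\in C\times[n]$ for which more than half of $C$ lies within $\sigma_{t^*}$-distance $R$ of $c$, choose one with the largest $t^*$. The leader is $c$. If no such pair exists, choose any member.

**Carving.** Set $\lambda=\ln(2K)/R\le L/R$. For $t=1,\dots,n$, repeat the following while some model $z$ is at $\sigma_t$-distance more than $2R$ from its leader, choosing $z$ by a fixed rule.

- Draw an independent exponential variable $E$ of rate $\lambda$. If $E>R$, abort.
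- Otherwise, move all members $k$ of the cluster of $z$ with $\sigma_t(z,k)\le E$ into a new cluster.

When no such $z$ remains, record the current leaders as $c(\cdot,t)$.

A leader never leaves its cluster, and each new cluster contains $z$. So all clusters stay nonempty, and there are fewer than $K$ draws. The abort probability is at most $Ke^{-\lambda R}=1/2$. We repeat the whole procedure until it does not abort. Property 1 follows from $\rho_t\le\sigma_t+R$.

**Halving.** Suppose that a cluster born with member set $C$ and leader $c$ loses more than $|C|/2$ members in one draw at position $t$. These members all lie within $\sigma_t$-distance $R$ of $z$, so $(z,t)$ was a candidate pair. Hence $t^*\ge t$.

By monotonicity, more than half of $C$ also lies within $\sigma_t$-distance $R$ of $c$. The two majorities intersect, which gives $\sigma_t(z,c)\le2R$, a contradiction. Birth sizes therefore at least halve. Each model belongs to at most $L$ clusters, proving property 2.

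**Separation.** Consider one run, which may abort. Take a draw at a position $s\le t$ in a cluster containing both $i$ and $j$. Say that it *touches* the pair if $E\ge\min\{\sigma_s(z,i),\sigma_s(z,j)\}$.

The two distances differ by at most $\sigma_t(i,j)$. By memorylessness, given the past and a touch, the pair is separated with probability at most $\lambda\sigma_t(i,j)$.

Each touch aborts the run, separates the pair, or moves the pair to a new cluster. There are thus at most $L$ touches, and the separation probability is at most $L\lambda\sigma_t(i,j)$. Conditioning on no abort at most doubles this. Models in the same cluster have the same leader, and $\sigma_t(i,j)=0$ when $\rho_t(i,j)\le R/K$. Property 3 follows. $\square$

#### A.5 Proof of Lemma 4

Put $s_0=0$. Let $w_b$ use $p_k$ through position $s_b$ and $v_k$ afterward, so that $w_0=v_k$ and $w_r=p_k$. Fix $b$ and write $c=c(k,s_b)$.

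The models $w_{b-1}$ and $w_b$ have the same next-token distributions after $s_b$. The models $w_{b-1}$ and $p_c$ have the same ones on $(s_{b-1},s_b]$. Therefore

$$\begin{aligned}D_n(w_{b-1},w_b)&=D_{s_b}(w_{b-1},p_k)\le D_{s_b}(w_{b-1},p_c)+d_{s_b}(k,c)\\&=d_{s_{b-1}}(k,c)+d_{s_b}(k,c)\le2d_{s_b}(k,c).\end{aligned}$$

Summing over $b$ proves the first claim. Properties 1 and 2 give the second. $\square$

#### A.6 Proof of Theorem 2

Fix $i,j,t$, and write $\rho=\rho_t(i,j)$. Let $\ell^*$ be the first level at which their leaders differ at some position up to $t$. If there is no such level, their final prefixes agree, and we set $R_{\ell^*}=0$.

Otherwise, their length-$t$ prefixes agree at level $\ell^*-1$. A final disagreement requires a later correction to one of the two sequences. Given the tables, this has probability at most

$$2\sum_{\ell\ge\ell^*}\kappa R_\ell\le4\kappa R_{\ell^*}.$$

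It remains to bound $\mathbb E R_{\ell^*}$. Outcomes with $R_{\ell^*}<\rho$ contribute at most $\rho$. By property 3, a level with $R_\ell\ge K\rho$ never separates the pair. At most $L$ levels satisfy $\rho\le R_\ell<K\rho$, and each contributes at most $2L^2\rho$. The disagreement probability is thus at most

$$4\kappa(1+2L^3)\rho\le9\kappa L^3\rho,$$

since $L\ge2$. $\square$

### B Losslessness and Agreement of Naive HPC

Condition on the tables. We prove by induction on $\ell$ that $V^{k,\ell}\sim v_{k,\ell}$ and that sharing holds. Both are true at level 0.

**Laws.** Members of a depth-$t$ class have identical hybrids through position $t$. We claim that the prefix assigned to the class has this common law. This is trivial at the root.

The representative $g$ of a heavy path belongs to every class on the path, and to the class from which the path hangs. So the inherited prefix has the law required by Lemma 2. The extension has law $v_{g,\ell}$, which proves the claim for all nodes on the path.

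Each assigned prefix extends that of its parent. This gives sharing.

**Corrections.** For a node at depth $t$, let $e$ be the probability that its assigned prefix differs from $V^{k,\ell-1}_{1:t}$. By sharing at level $\ell-1$, this does not depend on which member $k$ is used. At the root, $e=0$.

By Lemma 2 and (3), the value of $e$ anywhere on a heavy path exceeds its value at the attachment node by at most $18LR_\ell$. A child off the heavy path has at most half the members of its parent. A root-to-leaf path therefore meets at most $L$ heavy paths, and

$$\Pr(V^{k,\ell}\ne V^{k,\ell-1})\le18L^2R_\ell .$$

**Conclusion.** By the choice of $m$ and property 1, $d_t(k,c_m(k,t))=0$ for all $k,t$. Lemma 4 gives $D_n(v_{k,m},p_k)=0$, so $X^k\sim p_k$. Theorem 2 with $\kappa=18L^2$ proves Theorem 3. $\square$

### C Losslessness and Agreement of Capped HPC

**Laws.** Condition on the estimates and the tables. The variables used at level $\ell$ are independent of $V^{k,\ell-1}$. Lemma 3 therefore gives $V^{k,\ell}\sim v_{k,\ell}$ by induction.

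Whatever the estimates are, the metrics $\rho_t$ are nondecreasing and satisfy $\rho_t(i,j)\ge2\beta>3R_m$ for $i\ne j$. By property 1, every model is its own leader at level $m$. Hence $X^k\sim p_k$.

**Estimates.** Each $\hat d_t(i,j)$ averages $N$ independent variables in $[0,1]$ with mean $d_t(i,j)$. By Hoeffding's inequality, all estimates are within $\beta$, except with probability at most $nK^2e^{-2N\beta^2}\le\beta$.

When they are, every edge length lies between $d_t+\beta$ and $d_t+3\beta$. The triangle inequality for $d_t$ then gives $d_t\le\rho_t\le d_t+3\beta$.

**Agreement.** Condition on accurate estimates. The prefix $V^{k,\ell}_{1:t}$ is determined by $V^{k,\ell-1}_{1:t}$, the shared variables, and the leaders of $k$ at levels $\ell-1$ and $\ell$ through position $t$. Sharing follows by induction.

Put $y=18LR_\ell$, and note that $y\ge2^{-m}$. The function $\delta\ln(e/\delta)$ is increasing on $[0,1]$. If $y\le1$, Lemma 3 and (3) therefore give

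$$\Pr(V^{k,\ell}\ne V^{k,\ell-1})\le y\ln(e/y)\le(m+1)y.$$

If $y>1$, the bound $(m+1)y$ is trivial. Apply Theorem 2 with $\kappa=18L(m+1)$, and add the probability $\beta$ of inaccurate estimates. This proves Theorem 4. $\square$

### D Limits and Consequences

#### D.1 Proof of Theorem 5

Read indices modulo $K$. The family has three properties.

1. $d_n(z,z+1)=1/K$, by construction.
2. $d_t(z,z+2^t)=0$. Over $2^t$ consecutive steps, every length-$t$ prefix gains mass once and loses it once.
3. $d_t(0,2^{t-1})\ge2^{t-1}/K$. Each of the first $2^{t-1}$ steps moves mass from a string whose $t$-th digit is 1 to a string whose $t$-th digit is 0.

Take a coupling with finite agreement factor $f$. Let $N_s$ count the indices $z$ for which $X^z$ and $X^{z+1}$ first differ at position $s$.

By property 2, $X^z_{1:s}=X^{z+2^s}_{1:s}$ almost surely. The counted set is therefore invariant under shifts by $2^s$, so $N_s$ is a multiple of $K/2^s$. Hence

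$$\Pr(N_s>0)\le2^s\,\mathbb E N_s/K.$$

If $X^0$ and $X^{2^{t-1}}$ differ by position $t$, then some adjacent pair does too, so $N_s>0$ for some $s\le t$. Property 3 gives

$$2^{t-1}\le\sum_{s\le t}2^s\,\mathbb E N_s\qquad(1\le t\le n).$$

Multiply this inequality by $2^{-t}$ for $t<n$ and by $2^{1-n}$ for $t=n$, and sum over $t$. Every $\mathbb E N_s$ receives coefficient 2. Using property 1,

$$\frac{n+1}{2}\le2\sum_s\mathbb E N_s=2\sum_z\Pr(X^z\ne X^{z+1})\le2f.$$

For general $K$, take $n=\lfloor\log_2K\rfloor$ and pad the family with duplicates. $\square$

#### D.2 Proof of Corollary 2

Fix a horizon $H$. Let $p_k$ be the law of the reversed path $(Z_H,\dots,Z_0)$ of the chain started at $x_k$. Its prefix of length $H-t+1$ records the states at times $t,\dots,H$. By the Markov property,

$$d_{H-t+1}(i,j)=\|T^t(x_i,\cdot)-T^t(x_j,\cdot)\|_{\rm TV}.$$

Theorem 3 gives the claimed bound for disagreements during $[t,H]$. Continue the chains independently after time $H$.

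The space of $K$ infinite paths is compact, so these couplings have a weak subsequential limit as $H\to\infty$. Events involving finitely many times are both open and closed, so their probabilities converge. The limit therefore has the correct marginals and satisfies the bound on every finite interval $[t,M]$. Letting $M\to\infty$ proves the upper bound.

For the lower bound, take as states the binary strings of length at most $n$, together with one starting state for each model of Theorem 5. Starting state $z$ jumps to a sample of $p_z$. A nonempty string then deletes its last symbol, and the empty string is absorbing. At time $n-t+1$, the state is the length-$t$ prefix of the sample. A coupling of these chains with factor $f$ thus gives a coupling of the models with agreement factor $f$, and Theorem 5 applies. $\square$
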